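# On the pixelwise distance between posterior mean and MAP estimators in total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian noise and a log-concave prior, the posterior mean and maximum a posteriori (MAP) estimates of an image with $n$ pixels are within Euclidean distance $\sqrt{nt\epsilon}$. Here $t$ is the regularization parameter and $\epsilon$ is the viscosity of the associated Hamilton–Jacobi equation. We determine how much of this distance can fall on one pixel, for the two standard total variation priors on a $d$-dimensional grid. For anisotropic total variation, the worst case over all images of all sizes is asymptotic to $\sqrt{d\,t\epsilon\ln(t/\epsilon)}$ as $\epsilon\to0$. For isotropic total variation it has order $t(\ln(t/\epsilon))^{-3/2}$ when $d=2$, and it does not tend to zero when $d\ge3$. We also find the dependence on $n$. The anisotropic results rest on a majorization inequality that holds whenever the MAP denoiser is nonexpansive in the maximum norm.

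## 1. Introduction

A noisy image can be restored by minimizing an energy or by averaging over the Gibbs distribution of that energy. Given an observation $x\in\mathbb R^n$, a convex regularization term $J$, and $t,\epsilon>0$, the two procedures give

$$u_{MAP}(x,t)=\arg\min_y\Big\{\frac{|x-y|^2}{2t}+J(y)\Big\},\qquad u_{PM}(x,t,\epsilon)=\frac{\int y\,e^{-(|x-y|^2/2t+J(y))/\epsilon}dy}{\int e^{-(|x-y|^2/2t+J(y))/\epsilon}dy}.$$

This paper asks how far apart these two images can be at a single pixel.

Our main examples come from the Rudin–Osher–Fatemi model [14]. Let the pixels form a cube $\Lambda\subset\mathbb Z^d$ with $n$ points. Let $D_jy=(y_{j+e_\ell}-y_j)_{\ell}$ be the forward gradient at the site $j$, omitting the components with $j+e_\ell\notin\Lambda$. The anisotropic and isotropic [3] total variations are

$$TV_{\rm an}(y)=\sum_{j}\|D_jy\|_1,\qquad TV_{\rm iso}(y)=\sum_j|D_jy|.$$

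Earlier comparisons of the two estimates fix the image size or use the Euclidean norm. Louchet and Moisan [9] proved that $u_{PM}\to u_{MAP}$ as $\epsilon\to0$ for total variation on a fixed grid. Darbon and Langlois [5] treated general convex $J$. They showed that

$$u_{PM}-u_{MAP}=t\,(\nabla_xS_0-\nabla_xS_\epsilon),\tag{1}$$

where $S_\epsilon$ solves the Hamilton–Jacobi (HJ) equation $\partial_tS_\epsilon+\frac12|\nabla_xS_\epsilon|^2=\frac\epsilon2\Delta_xS_\epsilon$ with initial data $J$. They also proved [5, Proposition 4.4] that

$$|u_{PM}-u_{MAP}|^2\le nt\epsilon.\tag{2}$$

Contador, Pérez-Aros and Vilches [4] recently replaced $n$ in (2) by the optimal constant $(\mathbb E|G|)^2$, where $G$ is a standard Gaussian vector. They use a radial comparison, a form of which also appears in [8, Lemma 24].

By (2), the root mean square difference per pixel is at most $\sqrt{t\epsilon}$. However, the extremal priors in [4] are supported on thin cones, and such a cone can point along one pixel. So convexity alone allows the whole difference to fall on that pixel. Hargé's inequality [7] controls the posterior in every norm, but around its mean, so it does not locate the mode. The elementwise bounds of [15] concern the statistical error of the MAP estimate, which is a different quantity. We know of no earlier sharp pixelwise comparison of the two estimators for an imaging prior.

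### 1.1. Contributions

Let $\Gamma=\sup_x\|u_{PM}(x,t,\epsilon)-u_{MAP}(x,t)\|_\infty$. Theorems 4.1 and 4.2 give the following for large $n$ and $t/\epsilon$.

| Prior | $\Gamma$ | $\sup_n\Gamma$ as $\epsilon\to0$ |
|---|---|---|
| $TV_{\rm an}$, $d\ge1$ | $\sqrt{t\epsilon}\,\big(\sqrt{\min\{2\ln n,\ d\ln(t/\epsilon)\}}+o(1)\big)$ | $\sim\sqrt{d\,t\epsilon\ln(t/\epsilon)}$ |
| $TV_{\rm iso}$, $d=2$ | $\asymp\min\{\sqrt{nt\epsilon},\ t(\ln(t/\epsilon))^{-3/2}\}$ | $\asymp t(\ln(t/\epsilon))^{-3/2}$ |
| $TV_{\rm iso}$, $d\ge3$ | $\asymp\min\{\sqrt{nt\epsilon},\ t\}$ | $\asymp t$ |

Through (1), these give sharp vanishing viscosity rates for the partial derivatives of $S_\epsilon$, uniformly in the number of variables.

We also prove a general comparison (Theorem 3.1). If the MAP denoiser is nonexpansive in the maximum norm, then the deviation of a posterior sample from the MAP estimate is stochastically majorized by the noise. For these priors, this extends the radial comparison of [4, 8] to every symmetric norm.

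### 1.2. Organization

Section 2 collects the tools. Section 3 proves the general comparison, and Section 4 treats total variation. The longer proofs are in Appendices A–C.

## 2. Background

The Euclidean norm is $|\cdot|$. We write $\mathbf 1_A$ for the indicator of a set of pixels, $\mathbf 1_i$ for that of one pixel, and $\mathbf 1$ for the constant image. Constants $c,C>0$, and those implicit in $O$ and $\asymp$, depend only on $d$. We set $M_n=\mathbb E\max_{i\le n}G_i$ and recall that

$$M_n\le\sqrt{2\ln n},\qquad M_n=\sqrt{2\ln n}+O(\ln\ln n/\sqrt{\ln n}).\tag{3}$$

We use two facts on log-concave densities. Their marginals are log-concave [12]. On the line, their hazard rate $\varrho(s)/\int_s^\infty\varrho$ is nondecreasing.

**Definition 1 (Moreau–Yosida envelopes).** For $U$ proper, lower semicontinuous and convex, let $U_\mu(z)=\min_w\{|z-w|^2/2\mu+U(w)\}$, with minimizer $\operatorname{prox}_{\mu U}(z)$. The function $U_\mu$ is convex, has Lipschitz gradient $(z-\operatorname{prox}_{\mu U}(z))/\mu$, and increases to $U$ as $\mu\downarrow0$ [13].

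**Definition 2 (Majorization).** Let $\mathcal G$ be the group of permutations, or of signed permutations, of the coordinates. A function $F$ is *$\mathcal G$-monotone* if $F(a)\le F(b)$ whenever $a$ lies in the convex hull of $\mathcal Gb$. For permutations this is Schur convexity. The *roots* of $\mathcal G$ are the vectors $\mathbf 1_i-\mathbf 1_j$ in the first case, and $\mathbf 1_i\pm\mathbf 1_j$ and $\mathbf 1_i$ in the second, with $i\neq j$.

**Definition 3 (Ornstein–Uhlenbeck semigroup).** For a Borel function $F$ of polynomial growth, $P_sF(z)=\mathbb EF(e^{-s}z+\sqrt{1-e^{-2s}}\,G)$.

The following is a case of the convolution theorems of Marshall and Olkin [11] and Eaton and Perlman [6].

**Lemma 2.1.** *If such an $F$ is $\mathcal G$-monotone, then $\langle\nu,z\rangle\langle\nu,\nabla P_sF(z)\rangle\ge0$ for every root $\nu$ and $s>0$.*

*Proof.* The reflection along $\nu$ belongs to $\mathcal G$. So for $w\perp\nu$, the function $r\mapsto F(w+r\nu)$ is even and nondecreasing in $|r|$. This property is preserved by averaging in $w$. It is preserved by Gaussian convolution in $r$, because every function $r\mapsto\mathbb P(|r+\tau G_1|>a)$ has it. ∎

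## 3. Comparison of the posterior error with the noise

### 3.1. Set-up

Throughout, $J$ is proper, lower semicontinuous and convex, and its domain has nonempty interior. We consider two further assumptions.

- **(B1)** $\|u_{MAP}(x,t)-u_{MAP}(x',t)\|_\infty\le\|x-x'\|_\infty$ for all $x,x'$ and $t>0$.
- **(B2)** $J(y+a\mathbf 1)=J(y)$ for all $y$ and $a\in\mathbb R$.

Put
$$\sigma=\sqrt{t\epsilon},\qquad\lambda=\sqrt{t/\epsilon},\qquad u=u_{MAP}(x,t).$$
If $y$ is a posterior sample, the normalized error $z=(y-u)/\sigma$ has density proportional to $e^{-|z|^2/2-U(z)}$, where

$$U(z)=\frac1\epsilon\Big(J(u+\sigma z)-J(u)-\frac\sigma t\langle x-u,z\rangle\Big).\tag{4}$$

Since $(x-u)/t\in\partial J(u)$, we have $U\ge U(0)=0$. Also $u_{PM}-u_{MAP}=\sigma\,\mathbb Ez$.

**Lemma 3.1.** *Let $U\ge0$ be finite and convex, with $\nabla U$ of at most linear growth, and let $z$ have density proportional to $e^{-|z|^2/2-U(z)}$.*

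*(i) If $\xi$ is a locally Lipschitz vector field, and $\xi,\nabla\xi$ grow at most exponentially, then*
$$\mathbb E\langle z+\nabla U(z),\xi(z)\rangle=\mathbb E\operatorname{div}\xi(z).\tag{5}$$

*(ii) If $F$ is Borel of polynomial growth and $w\in\mathbb R^n$, then*
$$\mathbb EF(G)-\mathbb EF(z-w)=\int_0^\infty\mathbb E\langle w+\nabla U(z),\nabla P_sF(z-w)\rangle\,ds.\tag{6}$$

*Proof.* Part (i) is integration by parts. Part (ii) is the generator form of Stein's method [1]. Since $\partial_sP_sF(\zeta)=\Delta P_sF(\zeta)-\langle\zeta,\nabla P_sF(\zeta)\rangle$, formula (5) identifies the integrand with $\frac d{ds}\mathbb EP_sF(z-w)$. In Gaussian $L^2$, $P_sF$ tends to $F$ as $s\to0$ and to $\mathbb EF(G)$ as $s\to\infty$. The density of $z-w$ relative to the Gaussian measure lies in that space, so (6) holds as an improper integral. ∎

### 3.2. Majorization

**Theorem 3.1 (The noise majorizes the posterior error).** *Suppose (B1) holds.*

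*(i) We have $\mathbb EF(z)\le\mathbb EF(G)$ for every Borel $F$ of polynomial growth that is monotone for signed permutations. In particular, for every norm invariant under signed permutations and every $r>0$,*
$$\mathbb P(\|y-u_{MAP}\|\le\sigma r)\ge\mathbb P(\|G\|\le r),\qquad\|u_{PM}-u_{MAP}\|\le\sigma\,\mathbb E\|G\|.$$

*(ii) If (B2) also holds, then $\mathbb EF(z)\le\mathbb EF(G)$ for every Schur-convex Borel $F$ of polynomial growth. In particular,*
$$\|u_{PM}-u_{MAP}\|_\infty\le\sigma M_n.\tag{7}$$

*Proof.* By (4),
$$\operatorname{prox}_{\mu U}(z)=\sigma^{-1}\big(u_{MAP}(u+\mu(x-u)+\sigma z,\ \mu t)-u\big).$$
This map is a gradient, is nonexpansive for $\|\cdot\|_\infty$, and fixes $0$. The Jacobians of its mollifications therefore lie in the compact convex set of symmetric matrices with absolute row sums at most one. Integrating from $0$ to $z$ and removing the mollification gives $\operatorname{prox}_{\mu U}(z)=Az$ for some $A=A(z)$ in that set.

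With $\nu_{ij}=\mathbf 1_i-\operatorname{sgn}(A_{ij})\mathbf 1_j$,
$$I-A=\sum_{i<j}|A_{ij}|\,\nu_{ij}\nu_{ij}^{T}+\sum_i\Big(1-A_{ii}-\sum_{j\ne i}|A_{ij}|\Big)\mathbf 1_i\mathbf 1_i^T,$$
and all coefficients are nonnegative. Under (B2) the same construction gives $A\mathbf 1=\mathbf 1$. Then $A$ has nonnegative entries, and only the roots $\mathbf 1_i-\mathbf 1_j$ occur.

In both cases $\nabla U_\mu(z)=(I-A)z/\mu$, so Lemma 2.1 gives $\langle\nabla U_\mu,\nabla P_sF\rangle\ge0$. Formula (6) with $w=0$ proves the inequality for the potential $U_\mu$. Dominated convergence as $\mu\downarrow0$ proves it for $U$.

For the stated consequences, take for $F$ the indicator of $\{\|z\|>r\}$, the norm itself, and $\max_i(\pm z_i)$, and use Jensen's inequality. ∎

**Example 1 (Pairwise priors).** Assumption (B1) holds for $J(y)=\sum V_{ij}(y_i-y_j)+\sum V_i(y_i)$ with convex, possibly infinite, potentials. This covers anisotropic total variation, the fused lasso, and box constraints.

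We recall the standard truncation argument (cf. [2]). Let $u,u'$ be the MAP estimates of $x,x'$, let $a=\|x-x'\|_\infty$, and put $w=(u-u'-a\mathbf 1)_+$. Convexity of each potential gives $J(u-w)+J(u'+w)\le J(u)+J(u')$. The subgradient inequalities at $u$ and $u'$ then give $0\ge\langle u-u'-(x-x'),w\rangle\ge|w|^2$. So $u-u'\le a\mathbf 1$, and (B1) follows by symmetry.

**Example 2 (Isotonic regression).** Let $J$ be $0$ on $\{y_1\ge\dots\ge y_n\}$ and $+\infty$ elsewhere, and let $x=0$. Then $z$ is distributed as the decreasing rearrangement of $G$. Equality holds in Theorem 3.1(ii) for every $F$, and in (7).

## 4. Pixelwise distance for total variation priors

### 4.1. Dual fields

Both priors have the form $J(y)=\sum_\alpha|D_\alpha y|$, where $\alpha$ runs over edges for $TV_{\rm an}$ and over sites for $TV_{\rm iso}$. The *stencil* of $\alpha$ is the set of pixels that enter $D_\alpha$. Optimality of $u$ means that $x=u+tD^Tp$, where $|p_\alpha|\le1$ and $\langle p_\alpha,D_\alpha u\rangle=|D_\alpha u|$. Hence

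$$U(z)=\sum_\alpha V_\alpha(D_\alpha z),\qquad V_\alpha(g)=\lambda\big(|\sigma^{-1}D_\alpha u+g|-|\sigma^{-1}D_\alpha u|-\langle p_\alpha,g\rangle\big).\tag{8}$$

Each $V_\alpha$ is convex, $2\lambda$-Lipschitz, and minimal at $0$. Formula (5) with constant fields gives, as in [5, Proposition 4.2],

$$u_{PM}-u_{MAP}=-tD^T(\bar p-p),\qquad\bar p_\alpha=\mathbb E\big[D_\alpha y/|D_\alpha y|\big].\tag{9}$$

Together with (2), this yields

$$\Gamma\le\min\{\sqrt{nt\epsilon},\ 4dt\}.\tag{10}$$

For lower bounds, we may prescribe the dual field on any set of pixels.

**Lemma 4.1.** *Let $A\subset\Lambda$. Choose $p_\alpha$ with $|p_\alpha|\le1$ for each $\alpha$ whose stencil lies in $A$. Let $z\in\mathbb R^A$ have the potential $U(z)=\lambda\sum_\alpha(|D_\alpha z|-\langle p_\alpha,D_\alpha z\rangle)$, summed over these $\alpha$. Then $\Gamma\ge\sigma\|\mathbb Ez\|_\infty$.*

*Proof.* Let $u=b\mathbf 1_{\Lambda\setminus A}$ with $b>0$. Set $p_\alpha=0$ for stencils disjoint from $A$, and $p_\alpha=D_\alpha u/|D_\alpha u|$ for stencils that meet both $A$ and its complement. Then $u$ is the MAP estimate of $x=u+tD^Tp$. As $b\to\infty$, the terms of (8) with mixed stencils tend to zero pointwise. The limiting density factorizes over $A$ and $\Lambda\setminus A$, and the means converge by dominated convergence. ∎

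### 4.2. Anisotropic total variation

**Theorem 4.1 (Anisotropic rate).** *Let $J=TV_{\rm an}$.*

*(i) We have $\Gamma\le\sigma M_n$. For each pixel $i$ and each $t>0$, there is an image $x$ such that $\sigma^{-1}(u_{PM}-u_{MAP})_i\to M_n$ as $\epsilon\to0$.*

*(ii) Let $Q=\min\{n^{1/d},\sqrt{t/\epsilon}\}$. As $Q\to\infty$,*
$$\Gamma=\sqrt{t\epsilon}\,\Big(\sqrt{2d\ln Q}+O\big(\ln\ln Q/\sqrt{\ln Q}\big)\Big).$$

*Proof.* The bound in (i) is (7). Number the pixels, starting from $i$, so that every other pixel has an earlier neighbor. Choose $p_\alpha=\pm1$ and $x=tD^Tp$ so that $u=0$ and $U(z)=2\lambda\sum(z_k-z_j)_+$, summed over neighbors $j<k$.

As $\lambda\to\infty$, the law and mean of $z$ converge to those of $G$ conditioned on $G_j\ge G_k$ for all such pairs. This event depends only on the ranks of $G$, which are independent of its order statistics. It forces $G_i=\max_jG_j$, so $\mathbb Ez_i\to M_n$.

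See Appendix A for (ii). ∎

The proof of (i) works on every connected graph.

### 4.3. Isotropic total variation

**Theorem 4.2 (Isotropic rate).** *Let $J=TV_{\rm iso}$ and $d\ge2$. If $n\ge C$ and $t/\epsilon\ge C$, then*
$$\Gamma\asymp\begin{cases}\min\{\sqrt{nt\epsilon},\ t(\ln(t/\epsilon))^{-3/2}\},&d=2,\\ \min\{\sqrt{nt\epsilon},\ t\},&d\ge3.\end{cases}$$

*Proof.* See Appendix B for the lower bounds. The upper bounds follow from (10) and, for $d=2$, Appendix C. ∎

**Remark 4.1.** An anisotropic term couples two pixels, whereas an isotropic term couples at least three. By fixing the direction of a gradient, the isotropic term fixes the ratio of two differences and acts as a lever. Appendix B uses a tree of levers to concentrate the entropic pressure of many pixels on one. The tree follows a lattice flow whose energy is bounded for $d\ge3$ and logarithmic for $d=2$, as in the flow criterion for transience [10].

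## 5. Conclusion

The two usual discretizations of total variation obey the same Euclidean bound (2) but behave differently at a pixel. For the anisotropic one, passing from the root mean square to the maximum costs the square root of a logarithm. For the isotropic one, a fixed fraction of the bound (2) can fall on one pixel. In dimension three and above, its posterior mean does not converge to the MAP estimate uniformly over images and image sizes.

The extremal images are specially constructed, and our lower bounds say nothing about typical noisy images. We have not determined the constants in Theorem 4.2.

## Appendix A. Proof of Theorem 4.1(ii)

**Step 1. Upper bound.** If $Q=n^{1/d}$, use (7) and (3). Suppose now that $Q=\lambda$. Fix a pixel $i$, and put
$$\delta=\frac1{\lambda\ln\lambda},\qquad w_j=e^{-\delta\|j-i\|_1},\qquad Z(\theta)=\sum_jw_j\,\mathbb Ee^{\theta z_j}\quad(\theta\ge0).$$
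Apply (5) to $\xi_j=w_je^{\theta z_j}$. For an edge with $w_j\ge w_k$, write its term in (8) as $V(z_j-z_k)$, and split
$$\xi_j-\xi_k=w_k(e^{\theta z_j}-e^{\theta z_k})+(w_j-w_k)e^{\theta z_j}.$$
Since $sV'(s)\ge0$ and $|V'|\le2\lambda$, we get $V'(z_j-z_k)(\xi_j-\xi_k)\ge-2\lambda\delta w_je^{\theta z_j}$. Each pixel lies on at most $2d$ edges, so $Z'\le(\theta+4d\lambda\delta)Z$. By Jensen's inequality,
$$\theta\,\mathbb Ez_i\le\ln Z(\theta)\le\ln Z(0)+\theta^2/2+4d\lambda\delta\theta.$$
We have $Z(0)\le(1+2/\delta)^d$. Optimizing in $\theta$ gives
$$\mathbb Ez_i\le\sqrt{2d\ln(1+2\lambda\ln\lambda)}+4d/\ln\lambda.$$
Replacing $x$ by $-x$ bounds $-\mathbb Ez_i$ in the same way.

**Step 2. A symmetric tree.** Choose $K$ with $2^{K+2}\le Q/\ln^2Q<2^{K+3}$. For $d=1$, take a path with $2^K$ vertices, rooted at one end.

For $d\ge2$, take the H-tree. Start at the origin. For $k=K-1,\dots,0$, and within each $k$ for $\ell=1,\dots,d$, attach to every current endpoint the two lattice segments $\pm2^ke_\ell$. The two subtrees issued from a branch point lie strictly on opposite sides of the hyperplane through it normal to $e_\ell$, and the incoming segment lies in that hyperplane. So no vertex is repeated. Dilate by $2$ and include the midpoints of the edges. The result is an induced subgraph of $\mathbb Z^d$.

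In both cases we obtain an induced tree $A$, a translate of which fits in $\Lambda$. It has $N$ vertices, with $2^{dK}\le N\le\lambda^d$, and depth $R\le C\lambda/\ln^2\lambda$. Its root-preserving automorphisms act transitively on each level, and the level sizes are nondecreasing.

Let $o$ be the root, $k'$ the parent of a vertex $k$, and $s_k=z_k-z_{k'}$. We apply Lemma 4.1 with $U=2\lambda\sum_{k\ne o}(s_k)_+$.

**Step 3. Tails of $s_k$.** Apply (5) to the constant field equal to the indicator of the levels $0,\dots,r-1$. This gives
$$2\lambda\sum_{k\text{ in level }r}\mathbb P(s_k>0)=\sum_{j\text{ in levels}<r}\mathbb Ez_j.$$
Theorem 3.1, applied to the prior $U$ with $x=0$ and $t=\epsilon=1$, gives $\mathbb Ez_j\le M_N$. By symmetry, $\mathbb P(s_k>0)\le RM_N/(2\lambda)\le1/2$ for large $Q$.

The density of $s_k$ is $\varrho(s)=e^{-2\lambda s_+}g(s)$, with $g$ positive and log-concave. So the slope of $\ln\varrho$ drops by at least $2\lambda$ at $0$. If the right slope is at most $-\lambda$, then $\mathbb P(s_k>0)\le\varrho(0)/\lambda$. Otherwise the left slope is at least $\lambda$, and $\mathbb P(s_k>0)\le\mathbb P(s_k\le0)\le\varrho(0)/\lambda$. In either case the hazard rate at $0$ is at least $\lambda$. Therefore
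$$\mathbb P(s_k>r)\le e^{-\lambda r}\qquad(r\ge0).\tag{11}$$

**Step 4. Lower bound.** Now let $\delta=(d+2)\ln\lambda/\lambda$, $w_j=\delta\cdot\operatorname{depth}(j)$, and $\zeta=z-w$. Use (6) with $F=\max$. Here $\nabla P_sF(\zeta)=e^{-s}\pi$, where $\pi$ is a probability vector. By Lemma 2.1, $\pi_k\le\pi_{k'}$ when $\zeta_k<\zeta_{k'}$, that is, when $s_k<\delta$. Hence
$$M_N-\mathbb E\max_j\zeta_j\le\delta R+2\lambda\sum_k\mathbb P(s_k\ge\delta).$$
Also $\max_j\zeta_j\le z_o+\sum_k(s_k-\delta)_+$. By (11),
$$\mathbb Ez_o\ge M_N-\delta R-3\lambda Ne^{-\lambda\delta}\ge M_N-C/\ln Q.$$
Since $N\ge c(Q/\ln^2Q)^d$, estimate (3) completes the proof. ∎

## Appendix B. Proof of the lower bounds in Theorem 4.2

We construct a set $A$ and a field $p$ for Lemma 4.1. Write
$$\delta_j=|D_jz|-\langle p_j,D_jz\rangle,\qquad\mathcal D=\sum_j\delta_j,\qquad U=\lambda\mathcal D.$$
Call a site $j$, and each edge $\{j,j+e_\ell\}$, *rigid* if $p_j=0$. Across such an edge, $z$ changes by at most $\delta_j$. If instead $|p_j|=1$ and $g=D_jz$, then $\big|g-|g|p_j\big|^2=2|g|\delta_j$. Thus
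$$\big|g-|g|p_j\big|\le\beta|g|+\frac{\delta_j}{2\beta}\qquad\text{for every }\beta>0.\tag{12}$$

**Step 1. The tree.** Fix $K\ge1$. Let $\ell_k=2^{\lfloor k/(d-1)\rfloor}$, $b_0=0$, and $b_{k+1}=b_k+\ell_k$. Let $B_0=\{0\}\subset\mathbb Z^{d-1}$. Obtain the box $B_{k+1}$ from $B_k$ by doubling a shortest side, which is $\{0,\dots,\ell_k-1\}$. For $0\le k\le K$, the *edges of level $k$* are the $2^k$ edges $[c,c+e_1]$ with $c\in\{b_k\}\times B_k$.

For $k<K$, we connect each such edge to two edges of level $k+1$, its *children*. Call the coordinate in the doubled direction the height, and let $m$ be the height of the edge.

1. Continue along $e_1$ to abscissa $b_{k+1}-m$.
2. Rise to height $2m+1$.
3. From heights $2m$ and $2m+1$, run along $e_1$ to abscissa $b_{k+1}$.

Two such pieces in the same plane, with $m<m'$, are disjoint. Up to abscissa $b_{k+1}-m'$, the first has height $m$ and the second has height at least $m'$. Beyond it, the first has height at most $2m+1$ and the second at least $2m'$.

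Finally, prolong each edge of level $K$ along $e_1$ by $\ell_K$ *terminal* edges. These are its children and form level $K+1$. We obtain a tree $T$ with $N=2^K\ell_K\ge\ell_K^d$ terminal edges, inside a cube of side $C\ell_K$.

**Step 2. The dual field.** Let $\mathcal T$ be the set of lattice points on the dilated tree $5T$, and let $W=\mathcal T+\{0,1\}^d$. A point of $W$ has at most one coordinate outside $\{0,1\}$ modulo $5$. Let $A$ be a cube of side $C\ell_K$ containing $W$ with a margin of $10$, so that $|A|\le CN$.

For an edge $f=[c,c+e_1]$ of any level, put
$$i_f=5c+3e_1,\qquad v_f=i_f+2e_2,\qquad o_f=5c+(3,\dots,3).$$
Given $a_0>\dots>a_{K+1}=:a>0$, define an image $\xi^0$ as follows. It vanishes off $W$. At $j\in W$ it equals $a_k$, where $k$ is the number of indices $r\in\{0,\dots,K\}$ with $5b_r+3<j_1$. For $\chi\in[0,a]^N$, let
$$\xi^\chi=\xi^0+\sum_{f\text{ terminal}}\chi_f\mathbf 1_{v_f}.$$
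Let $p_j$ be the unit vector along $D_j\xi^\chi$ for $\chi\equiv a/2$, and $p_j=0$ where that gradient vanishes.

A stencil contains at most one terminal $v_f$. If it does, its other pixels share one value. This value is $a$ for the site $v_f-e_2$ and $0$ for the other sites. So varying $\chi$ multiplies each gradient by a nonnegative factor, and
$$U(\xi^\chi)=0\qquad\text{for all }\chi\in[0,a]^N.\tag{13}$$

All sites of $\mathcal T$ are rigid, except the $i_f$ with $f$ nonterminal. A site whose stencil avoids $W$ and the terminal $v_f$ is also rigid. This includes all sites with two coordinates equal to $3$ modulo $5$, and the sites $v_f$ with $f$ nonterminal.

**Step 3. Three deterministic inequalities.** For any $z\in\mathbb R^A$, put
$$\Delta_f=z(i_f)-z(o_f),\qquad\Delta_f^+=z(i_f+e_1)-z(o_f).$$
Let $\delta_f$ be the sum of the $\delta_j$ over the cell $5c+\{0,\dots,4\}^d$. These cells are disjoint, and in each of them a rigid path joins $v_f+e_2$ to $o_f$.

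*(a) Levers.* Let $f$ have level $k\le K$, and let $r_k=a_{k+1}/a_k$. We claim that, for $0<\eta<1$,
$$\Delta_f\ge\frac{1-\eta}{r_k}\Delta_f^+-\frac{C\delta_f}{\eta r_k^2}.\tag{14}$$
Put $i=i_f$, $j=i+e_2$, $h=D_iz$ and $g=D_jz$. Then $p_i=-e_1$, and $p_j$ points along $-(1-r_k)e_1-e_2$. The rigid edges in the cell give, up to errors $O(\delta_f)$,
$$\Delta_f=-h_2-g_2,\qquad\Delta_f^+=g_1-g_2,\qquad h_1=h_2+g_1.$$
Thus $|h|=-h_1+\delta_i\le|h_2|+|g|+C\delta_f$. For $\beta\le1/2$, inequality (12) at $i$ then yields $|h_2|\le2\beta|g|+C\delta_f/\beta$.

Let $\tau=|g|/\sqrt{1+(1-r_k)^2}$. Inequality (12) at $j$ gives
$$|\Delta_f-\tau|+|\Delta_f^+-r_k\tau|\le C(\beta\tau+\delta_f/\beta).$$
Hence $\Delta_f-\frac{1-\eta}{r_k}\Delta_f^+\ge\eta\tau-\frac C{r_k}(\beta\tau+\delta_f/\beta)$. Taking $\beta$ to be a small multiple of $\eta r_k$ proves (14).

*(b) Transmission.* Let $T_f$ be the subtree made of $f$ and everything beyond it, and let $f'$ be a child of $f$. We claim that
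$$|\Delta_f^+-\Delta_{f'}|\le C\sum_{\operatorname{dist}_\infty(j,\,5T_f)\le5}\delta_j.\tag{15}$$
The path in $\mathcal T$ from $i_f+e_1$ to $i_{f'}$ is rigid. It remains to join $o_f$ to $o_{f'}$ by a simple rigid path near $5T_f$.

For $d\ge3$, use the path in $\mathcal T+(3,\dots,3)$. For $d=2$, walk along the contour of the plane tree $T_f$ from the upper side of $f$ to the upper side of $f'$. This walk passes between lattice faces that touch $T_f$, crossing only edges outside $T$. Join the points $5c+(3,3)$ of consecutive faces $c+[0,1]^2$ by segments, and erase loops. The stencils along such a segment meet $W$ or a terminal $v_f$ only if the crossed edge belongs to $T$. So the path is rigid, and (15) follows.

Within one level the trees $T_f$ are disjoint. Each site therefore occurs in at most $C$ of the corresponding neighborhoods.

*(c) Terminal edges.* For terminal $f$, put $s_f=z(v_f)-z(v_f+e_2)$. Here $p_{v_f-e_2}=-e_2$ and $p_{v_f}=-(1,\dots,1)/\sqrt d$. By (12) with $\beta=1/\sqrt d$, both $z(v_f-e_2)-z(v_f)$ and $s_f$ are at least $-C\delta_f$. Their sum is $\Delta_f+O(\delta_f)$, so
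$$\Delta_f\ge|s_f|-C\delta_f.\tag{16}$$

**Step 4. Amplification.** Let $\bar\Delta_k$ be the average of $\Delta_f$ over level $k$, and $\mathcal D_k$ the sum of $\delta_f$ over that level. By (14) and (15),
$$\bar\Delta_k\ge\frac{1-\eta_k}{r_k}\big(\bar\Delta_{k+1}-C2^{-k}\mathcal D\big)-\frac{C2^{-k}}{\eta_kr_k^2}\mathcal D_k.\tag{17}$$
We choose the parameters as follows.

- For $d\ge3$: $a_k=a_0(4/7)^k$, $\eta_k=\frac12(7/8)^k$, and $L=1$.
- For $d=2$: $\eta_0=1/2$; $a_k=a_02^{-k}K^{-1/2}$ and $\eta_k=1/(2K)$ for $k\ge1$; and $L=K^{3/2}$.

In both cases,
$$\prod_{k\le K}(1-\eta_k)\ge c,\qquad\sum_{k\le K}\frac{2^{-k}a_0}{a_{k+1}}+\max_{k\le K}\frac{2^{-k}a_0}{\eta_kr_k^2a_k}\le CL.$$
Iterating (17), and using (16) and $\sum_k\mathcal D_k\le\mathcal D$, we obtain
$$\bar\Delta_0\ge\frac{c\,a_0}{aN}\sum_{f\text{ terminal}}|s_f|-CL\mathcal D.\tag{18}$$
The same choices give
$$|\xi^\chi|^2\le Ca_0^2+C\sum_{k\le K}2^k\ell_ka_{k+1}^2\le Ca_0^2.\tag{19}$$
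For $d\ge3$ this uses $\ell_k\le2^{k/2}$ and $2^{3/2}(4/7)^2<1$.

**Step 5. Entropy.** Now let $z$ be random with potential $U$. Since $U$ is positively homogeneous, (5) with $\xi=z$ gives
$$\mathbb E|z|^2+\lambda\,\mathbb E\mathcal D=|A|\le CN.$$
Next apply (5) to the field $\xi^{\chi(z)}$, where
$$\chi_f(z)=\tfrac12\big(a+\max\{-a,\min\{s_f,a\}\}\big).$$
Since $U$ is sublinear, (13) gives $\langle\nabla U(z),\xi^\chi\rangle\le U(\xi^\chi)=0$. By (19),
$$\tfrac12\sum_{f\text{ terminal}}\mathbb P(|s_f|<a)\le\mathbb E\langle z,\xi^{\chi(z)}\rangle\le Ca_0\sqrt N.$$
Take $a_0$ to be a multiple of $\sqrt N$ so small that the right side is at most $N/4$. Then $\sum_f\mathbb E|s_f|\ge aN/2$, and (18) gives
$$\mathbb E\bar\Delta_0\ge c\sqrt N-CLN/\lambda.$$
The quantity $\bar\Delta_0$ is a difference of two pixels. So $\|\mathbb Ez\|_\infty\ge c\sqrt N$ whenever $L\sqrt N\le c'\lambda$.

Choose the largest $K$ for which this condition holds and a translate of $A$ fits in $\Lambda$. Increasing $K$ by one changes $N$, $L$ and $|A|$ by bounded factors, and $K\le C\ln\lambda$. Hence $\sqrt N\ge c\min\{\sqrt n,\lambda\}$ for $d\ge3$, and $\sqrt N\ge c\min\{\sqrt n,\lambda(\ln\lambda)^{-3/2}\}$ for $d=2$. Lemma 4.1 and $\sigma\lambda=t$ complete the proof. ∎

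## Appendix C. Proof of the planar upper bound in Theorem 4.2

Let $d=2$, $w=(u_{PM}-u_{MAP})/t$, and $q=\bar p-p$. By (9), $w=-D^Tq$ and $|q_j|\le2$. Translate so that a given pixel is the origin. We show that $|w_0|\le C(\ln\lambda)^{-3/2}$ for large $\lambda$.

**Step 1. A local inequality.** Fix a site $j$ with at least one edge. Let $Y=D_jy/t$, $b'=\mathbb EY$, and $b=D_ju/t$. The density of $Y$ is proportional to $e^{-\lambda^2|Y|-\Psi(Y)}$, with $\Psi$ finite and convex. Integration by parts, in dimension one or two, gives
$$\mathbb E\langle\lambda^2Y/|Y|+\nabla\Psi(Y),\,Y-b'\rangle\le2.$$
The term containing $\nabla\Psi$ is nonnegative by monotonicity. Since $|b'|\le\mathbb E|Y|$, we get $|b'|-\langle\bar p_j,b'\rangle\le2\lambda^{-2}$.

For $|p|\le1$ and $v\ne0$, we have $|v|-\langle p,v\rangle\ge\frac12|v|\,\big|v/|v|-p\big|^2$. Therefore
$$|b|-\langle\bar p_j,b\rangle\ge\tfrac12|b||q_j|^2,\qquad\big(|b'|-\langle p_j,b'\rangle\big)+\big(|b'|-\langle\bar p_j,b'\rangle\big)\ge\tfrac14|b'||q_j|^2.$$
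The sum of the two left sides is $\langle q_j,b'-b\rangle+2(|b'|-\langle\bar p_j,b'\rangle)$. As $D_jw=b'-b$, it follows that
$$\langle q_j,D_jw\rangle\ge\tfrac14|q_j|^2|D_jw|-4\lambda^{-2}.$$

The rest of the proof is deterministic. Perturb $q$ slightly and redefine $w=-D^Tq$. We may thus assume that $q$ is rational, that $|q_j|\le3$, and that
$$H_j:=w_j^2+\langle q_j,D_jw\rangle+5\lambda^{-2}\ \ge\ w_j^2+\tfrac14|q_j|^2|D_jw|.\tag{20}$$
Let
$$\Lambda_R=\{j\in\Lambda:\|j\|_\infty\le R\},\qquad E_k=\sum_{j\in\Lambda_{2^k}}H_j,\qquad K=\lfloor\tfrac12\log_2\lambda\rfloor.$$
It suffices to prove $E_0\le CK^{-3}$, so assume $E_0\ge K^{-3}$. Steps 2–4 establish the following estimate. If $k\ge0$, $h\ge1$, $k+2h\le K$, and $\theta=E_{k+2h}/h$, then
$$E_k^2\le C\theta\min\big\{1,\ \theta^2/E_k^2+\sqrt\theta\big\}.\tag{21}$$

**Step 2. Streamlines.** By averaging, there is an integer $s\in(k+h,k+2h]$ with
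$$\sum_{\ell=k+1}^s2^{-(s-\ell)/4}(E_\ell-E_{\ell-1})\le C\theta.\tag{22}$$
There is then an integer $R\in(2^{s-1},2^s)$ with
$$\sum_{\|j\|_\infty\in\{R,R+1\}}w_j^2\le C2^{-s}\theta.\tag{23}$$
Let $\Omega$ and $\Omega_\ell$ be the squares centered at the origin with half-sides $R+\frac12$ and $2^\ell+\frac12$.

View $q$ as a flow on edges. Take $\kappa>0$, as small as needed below, with all $q_e\in\kappa\mathbb Z$. Draw a small disc around each pixel. Replace each edge $e$ by $|q_e|/\kappa$ parallel strands between the discs, oriented by the sign of $q_e$.

Within each disc, repeatedly join by a chord an incoming and an outgoing strand that are cyclically adjacent among the unpaired ones. These chords do not cross. At pixel $j$, exactly $|w_j|/\kappa$ strands remain unpaired, all incoming or all outgoing.

Intersecting with $\Omega$ gives finitely many disjoint simple curves. A curve with both ends on $\partial\Omega$ is an *arc*, and it divides $\Omega$ into a left and a right part. The *class* of an arc is the least $\ell\ge k$ such that it meets $\Omega_\ell$.

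Fix a point $o\in\Omega_k$ that lies on no curve. With a large constant $C_0$, put
$$\eta=C_0\theta/E_k,\qquad\omega_k=0,\qquad\omega_\ell=\eta^{-1}2^{-(s-\ell)/4}\quad(k<\ell\le s).$$
Give each curve $\gamma$ the weight
$$\phi(\gamma)=\Big(1-\kappa\sum_\beta\omega_{\operatorname{class}(\beta)}\Big)_+,$$
where the sum runs over the arcs $\beta\neq\gamma$ that separate $\gamma$ from $o$. These weights have three properties.

*(a) Every curve meeting $\Omega_k$ has weight one.* An arc that separates it from $o$ must meet the connected set $\Omega_k$.

*(b) If $j\in\Lambda_R\cap\Lambda_{2^\ell}$, the weights of the curves using the two edges of site $j$ differ by at most $\sqrt2\,\omega_\ell|q_j|$.* These two edges are consecutive around $j$, so a short path in $\Omega$ crosses their strands and no others. An arc that avoids these strands contributes equally to all the sums concerned. There are at most $\sqrt2|q_j|/\kappa$ other arcs, each of class at most $\ell$.

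*(c) For $\ell>k$, each edge carries at most $4/(\kappa\omega_\ell)$ strands belonging to arcs of class $\ell$ with positive weight.* A transversal to the edge crosses all its strands from left to right, so it crosses each arc at most once. Among the crossed arcs with $o$ on their left, each separates all later ones from $o$. So at most $1+1/(\kappa\omega_\ell)$ of those of class $\ell$ have positive weight. The same holds for arcs with $o$ on their right, and we take $\kappa\le\eta$.

**Step 3. A lower bound for the weighted flux.** On edges with an endpoint in $\Lambda_R$, let $\tilde q$ be the flow obtained by multiplying each strand by the weight of its curve. For $j\in\Lambda_R$ we have $-(D^T\tilde q)_j=\phi_j'w_j$, where $\phi_j'\in[0,1]$ is the average weight of the unpaired strands at $j$. Summation by parts and (23) give
$$\sum_{j\in\Lambda_R}\big(\phi_j'w_j^2+\langle\tilde q_j,D_jw\rangle\big)\le C(2^{-s}\theta)^{1/2}\,\|\tilde q\|_\partial,\tag{24}$$
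where $\|\cdot\|_\partial$ is the $\ell^2$ norm over the edges crossing $\partial\Omega$.

For $j\in\Lambda_{2^k}$, the summand equals $H_j-5\lambda^{-2}$ by (a). For $j\in\Lambda_{2^\ell}\setminus\Lambda_{2^{\ell-1}}$ with $\ell>k$, property (b) gives $|\tilde q_j-\phi_jq_j|\le\sqrt2\,\omega_\ell|q_j|^2$ for some $\phi_j\in[0,1]$. By (20), that summand is at least $-5\lambda^{-2}-6\omega_\ell H_j$.

Using (22) and $|\Lambda_R|\le C\lambda$, the left side of (24) is at least
$$E_k-C\theta/\eta-C/\lambda\ \ge\ E_k/2.$$
The last inequality holds for large $C_0$ and $\lambda$, because $E_k\ge K^{-3}$.

**Step 4. An upper bound for the weighted flux.** Trivially $\|\tilde q\|_\partial^2\le C2^s$. For a better bound, split the curves that reach $\partial\Omega$ into groups, and use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ on each.

An arc of class $\ell>k$ uses one of the at most $C2^\ell$ edges crossing $\partial\Omega_\ell$ (or $\partial\Omega$, if $\ell=s$). By (c), the contribution of this class to $\tilde q$ on $\partial\Omega$ has $\ell^\infty$ norm at most $4/\omega_\ell$ and $\ell^1$ norm at most $C2^\ell/\omega_\ell$. Its $\ell^2$ norm is thus at most $C\eta2^{s/2}2^{-(s-\ell)/4}$. These bounds sum to at most $C\eta2^{s/2}$.

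Every other curve that reaches $\partial\Omega$ either crosses $\partial\Omega_k$ or ends at a pixel of $\Lambda_R\setminus\Lambda_{2^k}$. The contribution of these curves has $\ell^\infty$ norm at most $3$. By Cauchy–Schwarz and (22), its $\ell^1$ norm is at most
$$C2^k+\sum_{\Lambda_R\setminus\Lambda_{2^k}}|w_j|\le C2^k+C\sum_{\ell=k+1}^s2^\ell(E_\ell-E_{\ell-1})^{1/2}\le C2^s\big(2^{-h}+\sqrt\theta\big).$$
Since $2^{-h}\le Ch^{-2}\le C\eta^2$, we obtain $\|\tilde q\|_\partial^2\le C2^s\min\{1,\eta^2+\sqrt\theta\}$. Together with Step 3, this proves (21).

**Step 5. Iteration.** With $h=1$, estimate (21) gives $(E_k/C)^2\le E_{k+2}/C$. Iterate this $\lfloor K/4\rfloor$ times and use $E_K\le C4^K$. It follows that $E_k\le C$ for all $k\le K/2$.

If $E_{k+2h}\le2E_k$, then (21) gives $E_k\le Ch^{-3}+CE_k^{1/2}h^{-3/2}$, and hence $E_k\le Ch^{-3}$. So for each $k\le K/2$ there is an integer $h\in[1,CE_k^{-1/3}]$ such that either $k+2h>K$ or $E_{k+2h}>2E_k$. Start from $k=0$ and repeat until the index exceeds $K/2$. This gives
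$$K/2\le CE_0^{-1/3}\sum_{r\ge0}2^{-r/3}.$$
Therefore $w_0^2\le E_0\le CK^{-3}$. ∎
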